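\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\rr}{\mathbf r}
\newcommand{\WW}{\mathsf W}
\newcommand{\TT}{\mathsf T}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathrm R}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}

\title{The complexity hierarchy of diffusion alignment:\\ divergences, transport costs, and their sums}
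\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To align a diffusion model with a reward, one must choose a regularizer that keeps the aligned law near the base law. Moitra, Risteski and Rohatgi showed that KL and Wasserstein regularization call for different algorithms, and asked for a taxonomy of regularizers. We give one by comparing regularizers on \emph{all} Lipschitz rewards at once. Unless $\NP\subseteq\BPP$, the usual choices form a strict chain of increasing difficulty: $\chi^2$, total variation, $\WW_1,\WW_2^2,\WW_3^3,\dots$, and then KL. In particular, every reward that is tractable for KL is tractable for Wasserstein. Two classifications underlie the chain. First, every positive combination of the standard divergences, including all R\'enyi divergences in either direction, is either always tractable, equivalent to maximizing the reward, or equivalent to KL. Second, one radial transport cost reduces to another if and only if it is a concave function of it. Above the chain lies the \emph{sum} of the KL and Wasserstein penalties. For this sum, alignment is NP-hard for every high-dimensional reward that is detectably nonconstant, even a linear reward with exact scores.
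\end{abstract}

\section{Introduction}

A pre-trained diffusion model is often only the starting point of a generation task. A user who wants samples that fit a measurement, meet a design goal or please a rater supplies a reward $\rr$, and the sampler is modified at inference time to increase it. To prevent the new law from drifting too far from the base law $P$, one solves
\begin{equation}\label{eq:objective}
 \max_Q\ \beta\,\EE_{x\sim Q}[\rr(x)]-D(Q,P),
\end{equation}
where $\beta$ is the strength of the reward and $D$ is a distance or divergence, which we call the \emph{geometry}.

Moitra, Risteski and Rohatgi \cite{MRRb} observed that the geometry affects which rewards can be handled efficiently. They solved KL alignment for convex low-dimensional rewards using linear tilts, and Wasserstein alignment for concave or low-dimensional rewards using proximal maps. They proposed, as a broader goal, to classify distances by the computational primitives they induce. Results for particular reward classes cannot settle this question. They do not even tell us whether KL and Wasserstein each have advantages over the other, or whether one of the two is always easier.

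We compare geometries by reductions that work for every reward. Let $\TT(D)$ be the class of all efficiently computable Lipschitz reward families for which \eqref{eq:objective} can be solved, for every base law given by a score oracle, in time polynomial in the input size, $\beta$ and the inverse accuracy. Let $\Ren_\alpha$ be the R\'enyi divergence of order $\alpha$.

\begin{theorem}[The hierarchy]\label{thm:main}
Assume $\NP\not\subseteq\BPP$. For rational $0<p<q$, and for rational $\alpha\ge1$ or $\alpha=\infty$,
\[
 \All=\TT(\chi^2)\supsetneq\TT(\TV)\supsetneq\TT(\WW_p^p)\supsetneq\TT(\WW_q^q)
 \supsetneq\TT(\KL)=\TT(\Ren_\alpha)\supsetneq\TT(\KL+\WW_2^2).
\]
Here $\All$ is the class of all reward families. The assumption is needed only for strictness.
\end{theorem}

The theorem follows from three more general results.

\begin{itemize}[leftmargin=*]
\item \textbf{Divergences fall into three classes.} Take any positive combination of R\'enyi divergences (of any orders, in either direction), $\chi^2$, total variation, squared Hellinger and Jensen--Shannon. Its alignment problem is equivalent to one of three primitives: evaluating the reward, maximizing it, or sampling its exponential tilt (Theorem~\ref{thm:trichotomy}). The equivalence with KL holds even though the aligned laws can miss a constant fraction of the tilt at every $\beta$. An aligner reveals the normalizing constant of the tilt up to a polynomial factor, and for diffusion models this is enough to sample.

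\item \textbf{Transport costs are ordered by relative concavity.} Alignment with cost $g(\norm{x-y})$ reduces to alignment with cost $h(\norm{x-y})$ exactly when $g\circ h^{-1}$ is concave (Theorem~\ref{thm:order}). Thus two costs give the same class only if they are proportional. Every such cost is strictly easier than KL. It is also strictly easier than any other geometry that keeps samples on the support of $P$ and can reach exponentially rare points (Theorem~\ref{thm:support}).

\item \textbf{Adding the two penalties destroys tractability.} It is natural to combine the KL penalty, which keeps samples on the data, with the Wasserstein penalty, which limits how far they move. The resulting problem is NP-hard for \emph{every} reward family that is nonconstant in a mild quantitative sense (Theorem~\ref{thm:sum}). This includes $\rr(x)=x_1$, which is easy under either penalty alone.
\end{itemize}

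As a result, algorithms and lower bounds need not be found separately for each geometry. For example, the convex low-dimensional rewards of \cite{MRRb} are tractable under all the divergences listed above. Conversely, every hardness result for KL with polynomially bounded parameters holds for all R\'enyi orders $\alpha\ge1$.

\subsection{Related work}

The closest work is \cite{MRRb}, whose access model we use. It builds on the study of quadratic rewards in \cite{MRRa}. Hardness of KL alignment for particular rewards also appears in \cite{Gupta,BrunaHan}. Other $f$-divergences have been proposed for training-time alignment \cite{fDPO,Controller}. For language models, \cite{Huang} implements $\chi^2$ regularization by rejection sampling, so the first equality in Theorem~\ref{thm:main} is essentially known. R\'enyi divergences are a canonical class to study: for bounded likelihood ratios, every divergence that is additive over products and satisfies data processing is a mixture of them \cite{MPST}. We know of no earlier classification of alignment geometries by reductions.

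Several of our tools are borrowed. Sinclair and Jerrum \cite{SJ} showed that polynomial-factor counting implies accurate sampling for self-reducible problems. This principle was brought to inference-time alignment in \cite{VGB}, and versions using sequential Monte Carlo appear in \cite{ZhuLu,Golowich}. We apply it along stochastic localization \cite{Eldan,EAM}, using the fact that score oracles are preserved by isotropic Gaussian tilts \cite{MRRa,McDonald}. Recovering an optimal value from optimizers is the envelope theorem \cite{MS}, also known as thermodynamic integration. The proximal description of transport penalties is from \cite{BM,MRRb}, and relative concavity is the order used to compare risk aversion \cite{Pratt}.

Alignment under $\KL+\WW_2^2$ is one step of the JKO scheme \cite{JKO} from the base law toward its tilt. Such steps are used for reward fine-tuning in \cite{Yoon}. Transport problems with product marginals are \#P-hard to solve to high precision \cite{Taskesen}. Our reduction needs an inverse-polynomial gap. We get it from the usual encoding of exact cover as a closest vector problem, with random masking in the spirit of \cite{GG}.

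\section{Preliminaries}\label{sec:prelim}

\subsection{General preliminaries}

\paragraph{Basic notation.}
All base laws and aligned laws live on the closed Euclidean unit ball $\cX\subset\RR^d$. We write $Q(f)=\EE_Q[f]$, and use natural logarithms. The \emph{tilt} of $P$ and its normalizer are
\[
 P^\beta(dx)=e^{\beta\rr(x)}P(dx)/Z(P),\qquad Z(P)=P(e^{\beta\rr}).
\]
We will often use the Gibbs identity
\begin{equation}\label{eq:gibbs}
 \beta Q(\rr)-\KL(Q\|P)=\log Z(P)-\KL(Q\|P^\beta).
\end{equation}
Hidden constants and degrees of polynomials may depend on the geometries and on the reward family. In proofs, $\xi\in(0,1)$ is an accuracy parameter, eventually set to a small inverse polynomial. Real numbers, including oracle answers, are available to any polynomial number of bits, and we suppress exponentially small rounding errors.

\paragraph{Diffusion oracle access.}
A \emph{score oracle} for $P$ evaluates the gradient of the log-density of $\sqrt{1-\sigma^2}X+\sigma G$, where $X\sim P$, $G\sim\mathcal N(0,I)$ and $\sigma\in(0,1)$. Define
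\[
 P_{v,t}(dx)\propto\exp\bigl(\langle v,x\rangle-t\norm x^2/2\bigr)P(dx).
\]
By Tweedie's formula, the score at $x$ is $(\sqrt{1-\sigma^2}\,m-x)/\sigma^2$, where $m$ is the mean of $P_{v,t}$ for $v=\sqrt{1-\sigma^2}\,x/\sigma^2$ and $t=(1-\sigma^2)/\sigma^2$. So a score oracle is the same as an oracle for the means of all $P_{v,t}$ with $t>0$. Since $(P_{v,t})_{v',t'}=P_{v+v',t+t'}$, it also provides a score oracle for each $P_{v,t}$ with $t\ge0$.

\begin{theorem}[\cite{CCL}, in the form stated in \cite{MRRa}]\label{thm:base}
Given a score oracle for a law $P$ on $\cX$, one can sample in time $\poly(d,1/\xi)$ from a law on $\cX$ within $\WW_2$-distance $\xi$ of $P$.
\end{theorem}

\subsection{Tractable rewards and optimal values}

A \emph{reward family} $\cR=(\rr_w)$ is indexed by binary strings $w$. Each $\rr_w:\cX\to[-1,1]$ is $1$-Lipschitz, in dimension $d_w\le\poly(|w|)$, and $d_w$ and $\rr_w(x)$ are computable in polynomial time. For KL and $\WW_2^2$ this is only a normalization: the radius, Lipschitz constant and regularization weight of \cite{MRRb} are absorbed into $\beta$.

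A \emph{geometry} assigns $D(Q,P)\in[0,\infty]$ to each pair of laws, with $D(P,P)=0$. Let $V_D(\beta,P)$ be the supremum in \eqref{eq:objective}. A law is \emph{$\epsilon$-optimal} if its objective is at least $V_D(\beta,P)-\epsilon$.

\begin{definition}[Aligner]\label{def:aligner}
A \emph{$D$-aligner} for $\cR$ receives $w$, $\beta\ge0$, $\epsilon\in(0,1)$ and a score oracle for an arbitrary $P$. After randomized preprocessing, it produces independent samples in $\cX$. With probability at least $1-\epsilon$ over the preprocessing, their law is within $\WW_1$-distance $\epsilon$ of an $\epsilon$-optimal law. Preprocessing and each sample take time $\poly(|w|,1+\beta,1/\epsilon)$. We write $\TT(D)$ for the class of families that have a $D$-aligner.
\end{definition}

This definition covers both guarantees in \cite{MRRb}. For KL, by \eqref{eq:gibbs} and Pinsker's inequality, it asks for samples close to $P^\beta$ in Wasserstein distance. For $\WW_2^2$, the objective is continuous, so it asks for samples from a nearly optimal law. Note that $\TT(cD)=\TT(D)$ for rational $c>0$. We write $\Max$ for the class of families for which an $\epsilon$-maximizer of $\rr_w$ on $\cX$ can be found with probability $2/3$ in time $\poly(|w|,1/\epsilon)$.

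The following lemma holds for every geometry, convex or not. It is proved in Appendix~\ref{a:prelim}.

\begin{lemma}[Aligners reveal the optimal value]\label{lem:value}
If $\cR\in\TT(D)$, then $V_D(\beta,P)$ can be estimated to additive error $\xi$, with probability $1-\xi$, in time $\poly(|w|,1+\beta,1/\xi)$ from a score oracle for $P$.
\end{lemma}

\section{Classifying divergences via coarse normalizers}\label{sec:div}

Recall that $\Ren_\alpha(Q\|P)=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$, with $\Ren_1=\KL$ and $\Ren_\infty=\log\operatorname{ess\,sup}dQ/dP$. These divergences are nondecreasing in $\alpha$, lower semicontinuous and jointly quasi-convex. They satisfy \emph{data processing}: applying one Markov kernel to both laws cannot increase them \cite{vEH}.

\begin{definition}[Standard divergence]
A \emph{standard divergence} is a nonempty finite sum, with positive rational coefficients, of terms of the following kinds (finite orders are rational):
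\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the term $\chi^2(Q\|P)$;
\item \emph{KL-type} terms $\Ren_\alpha(Q\|P)$ with $\alpha\in[1,\infty]$;
\item \emph{reversed} terms $\Ren_\alpha(P\|Q)$ with $\alpha\in(0,\infty]$;
\item \emph{bounded} terms: total variation, squared Hellinger distance and Jensen--Shannon divergence.
\end{itemize}
\end{definition}

For $0<\alpha<1$ we have $\Ren_\alpha(Q\|P)=\frac{\alpha}{1-\alpha}\Ren_{1-\alpha}(P\|Q)$, so these orders count as reversed terms.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
Let $D$ be a standard divergence.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $D$ has a $\chi^2$ term, then $\TT(D)=\All$.
\item If $D$ has a KL-type term and no $\chi^2$ term, then $\TT(D)=\TT(\KL)$.
\item Otherwise, $\TT(D)=\Max$.
\end{enumerate}
\end{theorem}

We describe the ingredients here and give the proofs in Appendix~\ref{a:div}. The hardness half needs very little structure.

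\begin{theorem}[Sandwiched geometries]\label{thm:sandwich}
Let $D$ be any geometry such that, for some $\kappa\in\{0,1\}$ and constant $C$,
\begin{equation}\label{eq:sandwich}
 \kappa\,\KL(Q\|P)\le D(Q,P)\le\kappa\,\Ren_\infty(Q\|P)+C\,\Ren_\infty(P\|Q)+C
\end{equation}
for all $Q,P$, where $0\cdot\infty=0$. If $\kappa=1$, then $\TT(D)\subseteq\TT(\KL)$. If $\kappa=0$, then $\TT(D)\subseteq\Max$.
\end{theorem}

The first step is that the sandwich nearly determines the optimal value.

\begin{lemma}\label{lem:coarse}
Assume \eqref{eq:sandwich}. If $\kappa=1$, then $0\le\log Z(P)-V_D(\beta,P)\le O(\log(2+\beta))$. If $\kappa=0$, then $0\le\beta\max_\cX\rr-V_D(\beta,P)\le O(\log(2+\beta))$.
\end{lemma}

For $\kappa=1$, an aligner therefore estimates $Z(P)$ within a polynomial factor. Algorithm~\ref{alg:boot} converts such estimates into samples.

\begin{lemma}[Coarse normalizers suffice]\label{lem:boot}
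Let $K=\poly(|w|,1+\beta)$. Suppose that for every $P$, given its score oracle, one can estimate $Z(P)$ within a factor $K$, with probability $1-\xi$, in time $\poly(|w|,1+\beta,1/\xi)$. Then $\cR\in\TT(\KL)$.
\end{lemma}

\begin{algorithm}[t]
\caption{\textsc{TiltFromCoarseNormalizers}}\label{alg:boot}
\begin{algorithmic}[1]
\State \textbf{Input:} score oracle for $P$, reward $\rr$, strength $\beta$, normalizer estimator, integers $N,T$.
\State Set $a_i\gets1/N$ and $v_i\gets0$ for $i\in[N]$.
\For{$k=0,\dots,T-1$}
 \State Compute estimates $\widehat Z_i$ of $Z(P_{v_i,k})$, and set $S\gets\sum_ia_i\widehat Z_i$.
 \For{$j=1,\dots,N$ independently}
  \State Draw $i$ with probability $a_i\widehat Z_i/S$, then $X\sim P_{v_i,k}$ and $G\sim\mathcal N(0,I)$.
  \State Set $v_j'\gets v_i+X+G$ and $a'_j\gets S/(N\widehat Z_i)$.
 \EndFor
 \State Replace $(a,v)$ by $(a',v')$.
\EndFor
\State Let $x_i$ be the projection of $v_i/T$ onto $\cX$.
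\State \Return $x_i$ with probability proportional to $a_ie^{\beta\rr(x_i)}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Why the reduction changes the base law]
Let $P$ have three atoms, with rewards $-1,0,1$ and masses proportional to $1,\frac12e^{-B},e^{-2B}$, where $B$ is large. The tilt $P^B$ gives the middle atom mass $1/5$. An $\Ren_\infty$-optimal law conditions $P$ on the top one, two or three atoms, and these choices have values about $\beta-2B$, $-B-\log2$ and $-\beta$. The second is never best. So an $\Ren_\infty$-aligner run on $P$ may essentially never output the middle atom, whatever $\beta$ is.
\end{remark}

For the algorithmic half, we reduce to finitely many reward levels. Set $m=\lceil(2+2\beta)/\xi\rceil$ and, for $0\le j\le m$,
\[
 \rho_j=-1+\tfrac{2j}m,\qquad \psi_j(x)=\bigl(1-\tfrac m2|\rr(x)-\rho_j|\bigr)_+,\qquad p_j=P(\psi_j).
\]
Then $\sum_j\psi_j=1$ and $\sum_j\rho_j\psi_j=\rr$. Where $\psi_j>0$, we have $(1+\beta)|\rr-\rho_j|\le\xi$. Put
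\[
 F(q;p)=\beta\langle q,\rho\rangle-D(q,p).
\]
Let $q^\star$ maximize $F(\cdot\,;p)$ over probability vectors supported on $\{j:\psi_j\not\equiv0\}$, with value $F^\star$. Data processing for the kernel $x\mapsto(\psi_j(x))_j$ gives $V_D(\beta,P)\le F^\star$.

\begin{lemma}[Optimizers are covered by the base law and its tilt]\label{lem:dom}
In case (ii), scale $D$ so that its KL-type coefficients sum to one. Then for all $j$,
\[
 q_j^\star\le\poly(1+\beta)\,\bigl(P(\psi_j)+P^\beta(\psi_j)\bigr).
\]
\end{lemma}

\paragraph{Proof overview for Theorem~\ref{thm:trichotomy}.}
Theorem~\ref{thm:sandwich} gives one inclusion in cases (ii) and (iii). For the other inclusion in case (ii), Lemma~\ref{lem:dom} shows that samples from $P$ and $P^\beta$ reach every level that matters. We estimate the masses of those levels, solve the finite problem, and sample within a level by rejection. Data processing controls the effect of estimation errors. In case (i), samples from $P$ suffice. In case (iii), a maximizer of $\rr$ replaces all the rare levels.

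\section{Classifying transport costs via relative concavity}\label{sec:transport}

\begin{definition}[Admissible cost]
A function $h:[0,2]\to[0,\infty)$ with $h(0)=0$ is \emph{admissible} if it is H\"older continuous, computable in polynomial time, $C^2$ with $h'>0$ on $(0,2)$, and bounded below by $ct^C$ for some $c,C>0$. Its transport geometry is
\[
 W_h(Q,P)=\inf\EE\,h(\norm{X-Y}),
\]
where the infimum is over couplings of $X\sim Q$ and $Y\sim P$.
\end{definition}

For rational $p>0$, the cost $h(t)=t^p$ is admissible and gives $\WW_p^p$.

\begin{theorem}[The order on transport costs]\label{thm:order}
Let $g,h$ be admissible. If $g\circ h^{-1}$ is concave, then $\TT(W_h)\subseteq\TT(W_g)$. If it is not concave, then there is a family in $\TT(W_h)$ that is not in $\TT(W_g)$ unless $\NP\subseteq\BPP$.
\end{theorem}

The condition is equivalent to $g''/g'\le h''/h'$ on $(0,2)$. The next theorem places all these costs below KL.

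\begin{theorem}[Transport is easier than staying on the support]\label{thm:support}
Let $D$ be a geometry with the following two properties for every finite $S\subset\cX$ with uniform law $U_S$. First, $D(Q,U_S)=\infty$ unless $Q(S)=1$. Second, $D(\delta_x,U_S)\le\poly(\log|S|)$ for $x\in S$. Then $\TT(D)\subseteq\TT(W_h)$ for every admissible $h$. In particular, $\TT(\KL)\subseteq\TT(W_h)$.
\end{theorem}

Both proofs use the proximal primitive of \cite{MRRb}. The \emph{$h$-proximal problem} is to find, given $y\in\cX$, an $\epsilon$-maximizer over $x\in\cX$ of
\[
 \beta\rr_w(x)-h(\norm{x-y}).
\]
We call it \emph{solvable} if this can be done with probability $2/3$ in time $\poly(|w|,1+\beta,1/\epsilon)$. Repetition boosts the success probability, since the objective can be evaluated.

\begin{lemma}\label{lem:prox}
A family belongs to $\TT(W_h)$ if and only if its $h$-proximal problem is solvable.
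\end{lemma}

\paragraph{Proof overview for Theorems~\ref{thm:order} and~\ref{thm:support}.}
A concave function of $h$ is a minimum of affine functions of $h$, so the reduction tries every slope in a grid. The separation takes more work, because the $h$-proximal problem must be easy for \emph{every} center $y$ and strength $\beta$. We build a reward that equals $h(\norm{x-y^\star})$ on two nearby spheres around a point $y^\star$. Between the spheres is a trench, with a bump for each satisfying assignment of a formula. From $y^\star$, the cost $g$ prefers a bump to both spheres. The cost $h$ prefers a bump only if $y-y^\star$ points almost directly at it, and then $y$ already reveals the assignment.

For Theorem~\ref{thm:support}, we run the aligner on the uniform law on lattice points near $y$, whose scores can be computed by dynamic programming. The full proofs are in Appendix~\ref{a:transport}.

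\section{Hardness of the combined penalty via lattice problems}\label{sec:sum}

Call a reward family \emph{nondegenerate} if some algorithm, given $n$, outputs in time $\poly(n)$ an index $w$ with $d_w\ge n$ and two points whose rewards differ by at least $1/\poly(n)$. The family consisting of the first coordinate function in each dimension is an example.

\begin{theorem}[No nondegenerate reward is tractable]\label{thm:sum}
Let $h$ be admissible and let $a>0$ be rational. If any nondegenerate family belongs to $\TT(a\,\KL+W_h)$, then $\NP\subseteq\BPP$.
\end{theorem}

The hard base laws are mixtures of two very simple distributions. A \emph{rotated product law} is the image, under a scaled affine isometry, of a product of explicitly listed finite distributions on $\RR$. For such a law, the weight $e^{\langle v,x\rangle-t\norm x^2/2}$ factorizes over the underlying coordinates. Hence the scores of a mixture of two such laws can be computed in polynomial time.

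\begin{lemma}\label{lem:gadget}
An instance of exact cover can be mapped in polynomial time to rotated product laws $\mu_0,\mu_1$ on a unit ball, a threshold $\vartheta$ and an inverse-polynomial $\eta>0$, so that $\WW_2^2(\mu_0,\mu_1)\le\vartheta$ for yes-instances and $\WW_2^2(\mu_0,\mu_1)\ge\vartheta+\eta$ for no-instances.
\end{lemma}

\paragraph{Proof overview for Theorem~\ref{thm:sum}.}
Shrink $\mu_0$ and $\mu_1$ to radius $\delta$. Place the first at a point of low reward, and give it nearly all the mass. Place the second at a point of higher reward. For large $\beta$, alignment moves nearly all the mass to the second cluster, and the KL penalty preserves the shape of that cluster. The optimal value then reveals $\delta^2\WW_2^2(\mu_0,\mu_1)$ up to a lower-order error, and Lemma~\ref{lem:value} computes the optimal value. See Appendix~\ref{a:sum}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
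Theorem~\ref{thm:trichotomy} gives the equalities, and also $\TT(\TV)=\Max$. To separate $\Max$ from $\All$, map a formula on $n$ variables to the reward $\sum_s(\frac1{2\sqrt n}-\norm{x-s/\sqrt n})_+$, summed over its satisfying assignments $s\in\{\pm1\}^n$. Only $s=\operatorname{sign}(x)$ can contribute, so the reward is easy to evaluate, while maximizing it solves SAT.

For admissible $h$, solving the proximal problem with $\beta\ge2(1+h(2))/\epsilon$ shows that $\TT(W_h)\subseteq\Max$. The costs $\sqrt h$ and $h^2$ are also admissible. So Theorems~\ref{thm:order} and~\ref{thm:support} give
\[
 \Max\supseteq\TT(W_{\sqrt h})\supsetneq\TT(W_h)\supsetneq\TT(W_{h^2})\supseteq\TT(\KL).
\]
Theorem~\ref{thm:order} also gives $\TT(\WW_p^p)\supsetneq\TT(\WW_q^q)$.

Finally, $\WW_2^2\le4$, so $\KL+\WW_2^2$ satisfies \eqref{eq:sandwich} with $\kappa=1$. This gives the last inclusion. Linear rewards belong to $\TT(\KL)$, by Theorem~\ref{thm:base} applied to $P_{v,0}$. Theorem~\ref{thm:sum} therefore makes the inclusion strict.
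\end{proof}

\section{Conclusion}

The familiar geometries for diffusion alignment are linearly ordered by difficulty. The standard divergences give only three primitives, while each shape of transport cost gives its own. KL is harder than all the transport costs, and adding a transport cost to KL makes every nondegenerate reward intractable.

These comparisons are worst-case over the base law, and concern algorithms that handle all polynomial reward strengths. We have not classified $f$-divergences of intermediate growth, such as $f(t)\asymp t\log^2t$, or kernel distances. It would also be useful to know which assumptions on the data make the combined penalty tractable.

\begin{thebibliography}{99}\small
\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 2019.
\bibitem{BrunaHan} J.~Bruna and J.~Han. Provable posterior sampling with denoising oracles via tilted transport. \emph{NeurIPS}, 2024.
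\bibitem{CCL} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{EAM} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA}, 2013.
\bibitem{ES} D.~Endres and J.~Schindelin. A new metric for probability distributions. \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{GG} O.~Goldreich and S.~Goldwasser. On the limits of nonapproximability of lattice problems. \emph{JCSS}, 2000.
\bibitem{Golowich} N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~Foster and A.~Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
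\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price and Z.~Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{Huang} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy and D.~Foster. Is best-of-$N$ the best of them? Coverage, scaling, and optimality in inference-time alignment. \emph{ICML}, 2025.
\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 1998.
\bibitem{Karp} R.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{McDonald} C.~McDonald. Technical note on relating scores of tilted distributions. arXiv:2604.27196, 2026.
\bibitem{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 2002.
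\bibitem{MRRa} A.~Moitra, A.~Risteski and D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.
\bibitem{MRRb} A.~Moitra, A.~Risteski and D.~Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026.
\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 2021.
\bibitem{Pratt} J.~Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 1964.
\bibitem{VGB} D.~Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.
\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inf. Comput.}, 1989.
\bibitem{Taskesen} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, D.~Kuhn and K.~Natarajan. Discrete optimal transport with independent marginals is \#P-hard. arXiv:2203.01161, 2022.
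\bibitem{fDPO} C.~Wang, Y.~Jiang, C.~Yang, H.~Liu and Y.~Chen. Beyond reverse KL: generalizing direct preference optimization with diverse divergence constraints. \emph{ICLR}, 2024.
\bibitem{Controller} T.~Yang et al. Diffusion controller: framework, algorithms and parameterization. arXiv:2603.06981, 2026.
\bibitem{Yoon} J.~Yoon et al. Reward fine-tuning of one-step generators via backward drifting. arXiv:2612.03760, 2026.
\bibitem{ZhuLu} Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
\end{thebibliography}

\appendix

\section{Deferred preliminaries}\label{a:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Write $V(\cdot)=V_D(\cdot,P)$, so $V(0)=0$. Run the aligner with accuracy $\eta$ at each $\beta_k=k\beta/n$, for $0\le k\le n$. With probability $1-(n+1)\eta$, each resulting law is $\eta$-close to an $\eta$-optimal law $Q_k$. Put $m_k=Q_k(\rr)$. Using $Q_k$ as a candidate at another strength $\beta'$ gives
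\[
 V(\beta')\ge V(\beta_k)-\eta+(\beta'-\beta_k)m_k.
\]
Hence $\frac\beta nm_k-\eta\le V(\beta_{k+1})-V(\beta_k)\le\frac\beta nm_{k+1}+\eta$. Summing over $k$,
\[
 \Bigl|V(\beta)-\frac\beta n\sum_{k<n}m_k\Bigr|\le\frac{2\beta}n+n\eta.
\]
Since $\rr$ is bounded and $1$-Lipschitz, sample averages estimate all $m_k$ within $2\eta$ with high probability. Take $n=\lceil6\beta/\xi\rceil+1$, and then take $\eta$ to be a sufficiently small inverse polynomial.
\end{proof}

\section{Proofs and technical lemmas for Section~\ref{sec:div}}\label{a:div}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
The upper bounds on $V_D$ follow from \eqref{eq:gibbs} and from $D\ge0$. Let $n=\lceil2\beta\rceil+1$.

Suppose $\kappa=1$. Split $[-1,1]$ into $n$ equal intervals. The preimage $A$ of one of them under $\rr$ satisfies $P(e^{\beta\rr}1_A)\ge Z(P)/n$. Since $\beta\rr$ varies by at most $1$ on $A$,
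\[
 \beta\inf_A\rr+\log P(A)\ge\log Z(P)-\log n-1.
\]
Take $Q=(1-\frac1n)P(\cdot\mid A)+\frac1nP$. Then $\Ren_\infty(Q\|P)\le-\log P(A)$, $\Ren_\infty(P\|Q)\le\log n$, and $\beta Q(\rr)\ge\beta\inf_A\rr-1$. Thus $V_D\ge\log Z(P)-(C+1)\log n-C-2$.

For $\kappa=0$, take $Q=(1-\frac1n)\delta_{x^\star}+\frac1nP$, where $x^\star$ maximizes $\rr$. This gives $V_D\ge\beta\max\rr-1-C\log n-C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
We first analyze Algorithm~\ref{alg:boot} assuming that all estimates are within a factor $K$ and all draws from $P_{v,k}$ are exact. Write $Z=Z(P)$.

\emph{The underlying chain.} Let $X\sim P$ and $Y_k=\sum_{i\le k}(X+G_i)$, with independent standard Gaussians $G_i$. Given $Y_1,\dots,Y_k$, the law of $X$ is $P_{Y_k,k}$. So $(Y_k)$ is a Markov chain, and its transition is the move made in the algorithm. For a $1$-Lipschitz $\phi$ with $|\phi|\le1$, put
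\[
 F_k^\phi(v)=P_{v,k}(e^{\beta\rr}\phi),\qquad Z_k=F_k^1.
\]
Then $F_k^\phi(Y_k)$ is a martingale, and $|F_k^\phi|\le Z_k$. By Bayes' rule, $y\mapsto Z_{k+1}(v+y)/Z_k(v)$ is the density of $(P_{v,k})^\beta*\mathcal N(0,I)$ with respect to $P_{v,k}*\mathcal N(0,I)$. Both are mixtures of unit Gaussians centered in $\cX$. Joint convexity of $\chi^2$ therefore gives
\begin{equation}\label{eq:second}
 \EE[Z_{k+1}(Y_{k+1})^2\mid Y_k=v]\le\max_{x,x'\in\cX}e^{\norm{x-x'}^2}Z_k(v)^2=e^4Z_k(v)^2.
\end{equation}

\emph{The particles.} The expected total weight of the children of particle $i$ is $a_i$, whatever the estimates are. By induction, after $k$ rounds,
\begin{equation}\label{eq:unbiased}
 \EE\sum_ia_if(v_i)=\EE f(Y_k)\qquad\text{for all }f\ge0.
\end{equation}
For the same reason, $M_k^\phi=\sum_ia_iF_k^\phi(v_i)$ is a martingale, starting at $ZP^\beta(\phi)$. The children are conditionally independent. By \eqref{eq:second}, the conditional variance of $M_{k+1}^\phi$ is at most
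\[
 N\sum_i\frac{a_i\widehat Z_i}{S}\Bigl(\frac S{N\widehat Z_i}\Bigr)^2e^4Z_k(v_i)^2\le b\,(M_k^1)^2,\qquad b=\frac{e^4K^2}N.
\]
Taking $\phi=1$ gives $\EE(M_k^1)^2\le(1+b)^kZ^2$. For general $\phi$, summing the variances gives $\operatorname{Var}M_T^\phi\le((1+b)^T-1)Z^2$. This is at most $\xi^2Z^2$ when $N\ge2e^4K^2T/\xi^2$.

\emph{The output.} Let $\widehat X$ be the projection of $Y_T/T$ onto $\cX$. Then $\norm{\widehat X-X}\le\zeta:=\norm{\sum_{i\le T}G_i}/T$, and $\zeta$ is independent of $X$. Consequently
\[
 \EE\bigl|e^{\beta\rr(\widehat X)}\phi(\widehat X)-e^{\beta\rr(X)}\phi(X)\bigr|\le Z\,\EE[e^{\beta\zeta}-1+\zeta]\le\xi Z
\]
for a suitable $T=O(d(1+\beta)^2/\xi^2)$. Let $\nu=\sum_ia_ie^{\beta\rr(x_i)}\delta_{x_i}$. By \eqref{eq:unbiased} and conditional Jensen, $\EE|\nu(\phi)-M_T^\phi|\le\xi Z$. Hence $\EE|\nu(\phi)/Z-P^\beta(\phi)|\le2\xi$. Since $|\nu(\phi)|\le\nu(1)$,
\[
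 \EE\Bigl|\frac{\nu(\phi)}{\nu(1)}-P^\beta(\phi)\Bigr|\le\EE\Bigl|1-\frac{\nu(1)}Z\Bigr|+\EE\Bigl|\frac{\nu(\phi)}Z-P^\beta(\phi)\Bigr|\le4\xi.
\]
By Kantorovich duality, the output law is within $\WW_1$-distance $4\xi$ of $P^\beta$.

\emph{Implementation.} We have score oracles for all $P_{v,k}$. Run the estimator with failure probability $\xi/(NT)$, and the sampler of Theorem~\ref{thm:base} with accuracy $\xi/(NT)$. Each draw $X$ is used only through $X+G$, whose law then has total variation error at most $\xi/(NT)$. Compare with a run that uses exact draws and replaces each failed estimate by the true value. That run satisfies our assumptions, and the two runs can be coupled to agree with probability $1-2\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
For $\kappa=1$, Lemmas~\ref{lem:value} and~\ref{lem:coarse} provide the estimator required by Lemma~\ref{lem:boot}. For $\kappa=0$, Lemma~\ref{lem:coarse} and $D\ge0$ show that every $1$-optimal law has $Q(\rr)\ge\max\rr-O(\log(2+\beta)/\beta)$. Take $\beta=\poly(1/\epsilon)$, draw one accurate sample, and apply Markov's inequality.
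\end{proof}

\subsection{Proof of Theorem~\ref{thm:trichotomy}}

In cases (ii) and (iii), monotonicity of $\Ren_\alpha$ in $\alpha$ shows that a multiple of $D$ satisfies \eqref{eq:sandwich}, with $\kappa=1$ and $\kappa=0$ respectively. So Theorem~\ref{thm:sandwich} and Lemma~\ref{lem:coarse} apply. It remains to construct the aligners.

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Write $q=q^\star$ and $Z=Z(P)$. Levels with $p_j=0$ have $q_j=0$, and we discard them. Put $u_j=q_j/p_j$. By Lemma~\ref{lem:coarse},
\begin{equation}\label{eq:Fstar}
 F^\star\ge\log Z-O(\log(2+\beta)).
\end{equation}
On the other hand, $\beta\langle q,\rho\rangle-\KL(q\|p)\le\log\sum_jp_je^{\beta\rho_j}\le\log Z+1$. So every reversed term is $O(\log(2+\beta))$ at $q$. For each reversed term of finite order $\alpha$, it follows that
\[
 S_\alpha:=\exp\bigl((\alpha-1)\Ren_\alpha(p\|q)\bigr)\ge1/\poly(1+\beta).
\]
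Choose $U=\poly(1+\beta)$ with $U>1$ and $U^\alpha S_\alpha\ge1$ for all these terms. The lemma holds for levels with $u_j\le U$.

Fix $j$ with $u_j>U$. Let $\partial$ denote the right derivative at $t=0$ along the feasible path $(1+t)q-t\delta_j$. We bound it for each kind of term.
\begin{itemize}[leftmargin=*]
\item For a KL-type term $R=\Ren_\alpha(q\|p)$, put $z=\log u_j-R$. We claim that $\partial R\le1-z$. For $\alpha=1$, we have $\partial R=-z$. For $\alpha=\infty$, we have $\partial R\le1$ and $z\le0$. Otherwise $\partial R=\frac\alpha{\alpha-1}(1-e^{(\alpha-1)z})$, and the maximum of $\partial R+z$ over $z\in\RR$ is $1-\frac{\log\alpha}{\alpha-1}\le1$.
\item A reversed term of finite order has derivative $-1+u_j^{-\alpha}/S_\alpha\le0$. For order $\infty$ the derivative is $-1$, because $j$ does not minimize $u$.
\item A bounded term has the form $\sum_kp_kf(u_k)$, where $f$ is convex and $f'(\infty)<\infty$. Since $u_j>1$, its derivative is at most $f'(\infty)-f'_+(1)=O(1)$.
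\end{itemize}
The KL-type coefficients sum to one and all terms are nonnegative, so $\partial D\le D(q,p)-\log u_j+O(1)$. Optimality of $q$ gives $\beta(\langle q,\rho\rangle-\rho_j)\le\partial D$. Therefore
\[
 \log u_j\le\beta\rho_j-F^\star+O(1).
\]
Combine this with \eqref{eq:Fstar} and $P^\beta(\psi_j)\ge p_je^{\beta\rho_j-1}/Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
Let $\cR$ be arbitrary in case (i), in $\TT(\KL)$ in case (ii), and in $\Max$ in case (iii). In case (ii), scale $D$ as in Lemma~\ref{lem:dom}. For $p_j>0$, let $P_j=\psi_jP/p_j$. We condition on the success of all randomized estimates, which can be given probability $1-\xi$.

\emph{Step 1: accessible levels.} Set $s_j=\max\{P(\psi_j),P^\beta(\psi_j)\}$ in case (ii), and $s_j=P(\psi_j)$ otherwise. Let $\theta$ be a small inverse polynomial. By sampling, find a set $\mathcal G$ that contains every level with $s_j\ge2\theta$ and no level with $s_j<\theta$.

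For each $j\in\mathcal G$, we can estimate $p_j$ to small relative error and sample approximately from $P_j$. If $P(\psi_j)\ge\theta/2$, use averaging and rejection sampling from $P$. Otherwise use samples from $P^\beta$ and the function $\widetilde\psi_j=\psi_je^{-\beta(\rr-\rho_j)-1}\in[e^{-2}\psi_j,\psi_j]$, for which
\[
 P_j\propto\widetilde\psi_jP^\beta,\qquad p_j=Z(P)\,e^{1-\beta\rho_j}P^\beta(\widetilde\psi_j).
\]
Here $\log Z(P)=V_{\KL}(\beta,P)$ is estimated by Lemma~\ref{lem:value}. Both acceptance functions have polynomial Lipschitz constants and mean $\Omega(\theta)$. Testing against Lipschitz functions shows that $\WW_1$ errors in the underlying samplers grow by at most a polynomial factor.

Normalize the estimates to a probability vector $\widehat p$ on $\mathcal G$. Since $p(\mathcal G^c)\le2(m+1)\theta$, we can ensure that each $\widehat p_j$ is within a factor $e^{\xi}$ of both $p_j$ and $p_j/p(\mathcal G)$. In case (iii), also find a $\xi$-maximizer $x^*$ of $\rr$, and add a level $*$ with $\widehat p_*=0$, $\rho_*=\rr(x^*)$ and $P_*=\delta_{x^*}$.

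\emph{Step 2: these levels suffice.} We show that
\begin{equation}\label{eq:suffice}
 \max_qF(q;\widehat p)\ge F^\star-O((1+\beta)\xi).
\end{equation}
In case (i), $F^\star\ge F(p;p)\ge-\beta$ implies $\chi^2(q^\star\|p)=O(\beta)$. By Cauchy--Schwarz, $q^\star(\mathcal G^c)^2\le O(1+\beta)\,p(\mathcal G^c)$. In case (ii), Lemma~\ref{lem:dom} gives $q^\star(\mathcal G^c)\le\poly(1+\beta)\,m\theta$. In both cases, $q^\star(\mathcal G^c)\le\xi$ for small $\theta$.

Consider the following kernel. It keeps a level in $\mathcal G$ with probability $e^{-\xi}$. In all other events, it redraws from the normalization of the nonnegative vector $\widehat p-e^{-\xi}p|_{\mathcal G}$. This kernel maps $p$ to $\widehat p$, and moves $q^\star$ by at most $2\xi$ in total variation. Data processing gives \eqref{eq:suffice}.

In case (iii), Lemma~\ref{lem:coarse} and $\beta\langle q^\star,\rho\rangle\le\beta\max\rr+1$ imply $D(q^\star,p)=O(\log(2+\beta))$. Merge all levels outside $\mathcal G$ into $*$, obtaining $(q',p')$ from $(q^\star,p)$. This increases no term of $D$, and lowers the mean reward by at most $2\xi$. Put $s=p'_*$, and let $p''$ be $p'$ conditioned on $\mathcal G$. Replacing $p'$ by $p''$ has the following effects.
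\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A reversed term of order $\alpha>1$ increases by $O(s)$, since $p''\le p'/(1-s)$.
\item For order $1$, we have $(1-s)\KL(p''\|q')\le\KL(p'\|q')+H(s)$, where $H$ is binary entropy.
\item For order $\alpha<1$, the sum $\sum_j(p_j')^\alpha(q_j')^{1-\alpha}$ is at least $1/\poly(1+\beta)$, and it decreases by at most $s^\alpha$.
\item A bounded term changes by $O(\sqrt s)$. Indeed, its square root is a bounded metric (see \cite{ES} for Jensen--Shannon) that is $O(\sqrt{\TV})$.
\end{itemize}
So $D(q',p'')\le D(q',p')+\xi$ for small $\theta$. Now apply the kernel above with $p''$ in place of $p$ and $\mathcal G\cup\{*\}$ in place of $\mathcal G$. This proves \eqref{eq:suffice}.

\emph{Step 3: solving the finite problem.} At a maximizer $q^\circ$ of $F(\cdot\,;\widehat p)$, each term of $D$ is $O(\beta)$. Guess an upper bound for each term on a grid of spacing $\xi$. There are polynomially many guesses, because the number of terms is fixed. Each term is quasi-convex in $q$, so each guess defines a convex set. Maximize $\langle q,\rho\rangle$ over that set by the ellipsoid method \cite{GLS}, and keep the best result.

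To check the conditioning, note that the nonzero entries of $\widehat p$ are at least $\theta e^{-O(1+\beta)}$. For $\zeta=2^{-\poly}$ and any probability vector $z$, passing from $q^\circ$ to $(1-\zeta)q^\circ+\zeta z$ raises each term by at most $\xi$. For reversed terms the increase is at most $-\log(1-\zeta)$. The other terms are convex and at most $2^{\poly}$ on the simplex, once $\Ren_\alpha$ is replaced by $e^{(1-1/\alpha)\Ren_\alpha}\ge1$ for $\alpha>1$. So for a guess with slack between $2\xi$ and $3\xi$, the feasible set contains a ball of nearly optimal points of radius $2^{-\poly}$. We may take this ball inside the region $\min_jq_j\ge2^{-\poly}$, where all terms are $2^{\poly}$-Lipschitz. We thus obtain, in polynomial time, a vector $q$ with $F(q;\widehat p)\ge F^\star-O((1+\beta)\xi)$.

\emph{Step 4: sampling.} Draw $j\sim q$ and output an approximate sample from $P_j$. For the analysis, consider the kernel that maps $j$ to $P_j$ with probability $e^{-\xi}$, and otherwise to the normalization of the nonnegative measure $P-e^{-\xi}\sum_j\widehat p_jP_j$. It maps $\widehat p$ to $P$. It maps $q$ to a law $Q$ within total variation $\xi$ of $\sum_jq_jP_j$. By data processing,
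\[
 \beta Q(\rr)-D(Q,P)\ge F(q;\widehat p)-3\beta\xi\ge V_D(\beta,P)-O((1+\beta)\xi).
\]
Taking $\xi$ to be a small multiple of $\epsilon/(1+\beta)$ gives a $D$-aligner.
\end{proof}

\section{Proofs for Section~\ref{sec:transport}}\label{a:transport}

Write $\omega_h(s)=Cs^c$, with $0<c\le1$, for a modulus of continuity of $h$.

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
Let $v(y)$ be the optimal proximal value at $y$. It has modulus of continuity $\omega_h$. For any coupling, $\EE[\beta\rr(X)-h(\norm{X-Y})]\le P(v)$, so $V_{W_h}(\beta,P)\le P(v)$.

Suppose the proximal problem is solvable. Draw $\widehat Y$ by Theorem~\ref{thm:base}, coupled to $Y\sim P$ so that $\EE\norm{\widehat Y-Y}\le\xi$. Output a point $X$ that is a $\xi$-maximizer at $\widehat Y$ with probability $1-\xi$. The coupling $(X,Y)$ shows that the output law has objective at least $P(v)-2\omega_h(\xi)-O((1+\beta)\xi)$.

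Conversely, run an aligner with accuracy $\xi$ on $P=\delta_y$, whose scores are explicit. The alignment objective is now the expected proximal objective. So a sample has expected proximal objective at least $v(y)-\omega_h(\xi)-O((1+\beta)\xi)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

Let $\varphi=g\circ h^{-1}$.

\begin{proof}[The reduction]
Suppose $\varphi$ is concave. Let $x^\star$ solve the $g$-proximal problem at $(y,\beta)$, and put $t^\star=\norm{x^\star-y}$. If $t^\star\le\xi$, then $y$ itself is a $\beta\xi$-maximizer. Otherwise, let $a$ be the left derivative of $\varphi$ at $h(t^\star)$. By concavity, $0\le a\le g(2)/h(\xi)\le\poly(1/\xi)$, and
\[
 g(t)\le g(t^\star)+a\bigl(h(t)-h(t^\star)\bigr)\qquad\text{for all }t\in[0,2].
\]
Let $a'$ be a positive multiple of $\xi$ with $|a'-a|\le\xi$. The inequality shows that any $\xi$-maximizer of $\beta\rr(x)-a'h(\norm{x-y})$ is a $(1+h(2))\xi$-maximizer for $g$. Finding one is an $h$-proximal problem with strength $\beta/a'$. We try all of the polynomially many values of $a'$, as well as the point $y$, and return the best candidate.
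\end{proof}

\begin{proof}[The separation]
Suppose $\varphi$ is not concave. Then $\varphi''(h(\tau))>0$ for some rational $\tau\in(0,2)$. Put $\beta^\star=g'(\tau)/h'(\tau)$ and $v^\star=\beta^\star h(\tau)-g(\tau)$.

\emph{Construction.} Given a formula on $n$ variables, work in $\RR^{n+1}$ with basis $e_0,\dots,e_n$, and set $y^\star=-\frac\tau2e_0$. The point $y^\star+\tau e_0$ is interior to $\cX$. So there are constants $a,c_1>0$, independent of $n$, such that:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $[\tau-2a,\tau+2a]\subset(\tau/2,2)$;
\item $y^\star+te\in\cX$ whenever $|t-\tau|\le a$ and $e$ is a unit vector with $\angle(e,e_0)\le2a$;
\item $\beta^\star h(t)-g(t)\le v^\star-c_1(t-\tau)^2$ whenever $|t-\tau|\le a$.
\end{itemize}
Fix a constant $L$ with $g(t')-g(t)\le\beta^\star L|t-t'|$ for all $t\in[0,2]$ and $|t'-\tau|\le a$. Set
\[
 \omega=\frac{\sin a}{4\sqrt n},\qquad\gamma=1-\cos\omega,\qquad\Delta=c\gamma^2,\qquad t_\pm=\tau\pm\Delta,
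\]
where $c>0$ is a small constant. We take $a,L,c$ rational. Note that $\Delta=\Theta(n^{-2})$, and that $\Delta\le\min\{a,\tau\sin\omega\}$ for small $c$. For $s\in\{\pm1\}^n$, define
\[
 e_s=(\cos a,\ s\sin a/\sqrt n),\qquad x_s=y^\star+\tau e_s,\qquad b_s(x)=(\Delta-\norm{x-x_s})_+.
\]
For $x\in\cX$, let $t=\norm{x-y^\star}$, and let $\bar t$ be the point of $[t_-,t_+]$ nearest to $t$. The reward is
\[
 \rr(x)=\rr_0(x)+\sum_{s\text{ satisfying}}b_s(x),\qquad
 \rr_0(x)=h(\bar t)-L|t-\bar t|-(\Delta-|t-\tau|)_+.
\]
If $b_s(x)>0$, then the last $n$ coordinates of $x$ have sign pattern $s$. So the bumps are disjoint, and $\rr$ can be evaluated in polynomial time. Its values and its Lipschitz constant are $O(1)$. Dividing by a constant gives a reward family, and only rescales $\beta$. Since $\norm{x-x_s}\ge|t-\tau|$, we have
\begin{equation}\label{eq:shell}
 \rr(x)\le h(t)\ \text{ if }t\in[t_-,t_+],\qquad \rr(x)=\rr_0(x)=h(t)\ \text{ if }t=t_\pm.
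\end{equation}

\emph{The $g$-proximal problem is hard.} Take $y=y^\star$ and $\beta=\beta^\star$. Finite differences compute $\beta^\star$ to any inverse-polynomial accuracy. At $x_s$ with $s$ satisfying, the objective is $v^\star$. Outside the satisfying bumps, it is at most
\[
 v^\star-c_1(\bar t-\tau)^2-\beta^\star(\Delta-|\bar t-\tau|)\le v^\star-\Omega(\Delta^2).
\]
So if the formula is satisfiable, the signs of any sufficiently accurate maximizer satisfy it. By Lemma~\ref{lem:prox}, membership in $\TT(W_g)$ implies $\NP\subseteq\BPP$.

\emph{The $h$-proximal problem is easy.} Fix any $y\in\cX$ and $\beta\ge0$. Write $y=y^\star+ue$, where $u\in[0,2]$ and $e$ is a unit vector. Let $s_0$ be the sign pattern of the last $n$ coordinates of $e$, breaking ties arbitrarily. We claim that every point $x$ in a bump $s\ne s_0$ is matched or beaten by a point at distance $t_+$ or $t_-$ from $y^\star$.

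Write $x=y^\star+te'$. Since $s\ne s_0$, we have $\angle(e,e_s)\ge\norm{e-e_s}\ge4\omega$. Also $\angle(e',e_s)\le\omega$, so $\phi:=\angle(e,e')\ge\omega$. Rotate $e'$ toward $e$ through the angle $\omega$, obtaining $e''$. Then $\angle(e'',e_0)\le a+2\omega\le2a$, so both points $x_\pm=y^\star+t_\pm e''$ lie in $\cX$. Moreover,
\[
 \langle e'',e\rangle-\langle e',e\rangle=2\sin(\phi-\omega/2)\sin(\omega/2)\ge\gamma.
\]
Put $u_0=16\Delta/(\tau\gamma)=16c\gamma/\tau$. If $u\ge u_0$, then
\begin{align*}
 \norm{x_+-y}^2-\norm{x-y}^2
 &=(t_+-t)\bigl(t_++t-2u\langle e'',e\rangle\bigr)-2ut\langle e''-e',e\rangle\\
 &\le16\Delta-\tau\gamma u\le0.
\end{align*}
By \eqref{eq:shell}, $\rr(x_+)\ge\rr(x)$, so $x_+$ is at least as good as $x$.

If $u<u_0$, define $\Gamma(z)=h(\norm{z-y})-h(\norm{z-y^\star})$. For a unit vector $f$ and $t'\in[t_-,t_+]$, Taylor expansion in $u$ gives
\[
 \Gamma(y^\star+t'f)=-u\,h'(\tau)\langle f,e\rangle+O(u^2+u\Delta).
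\]
For small $c$, it follows that
\[
 \Gamma(x_\pm)-\Gamma(x)\le-u\gamma h'(\tau)+O(uc\gamma)\le0.
\]
By \eqref{eq:shell}, the objective at $x$ is at most $(\beta-1)h(t)-\Gamma(x)$, and at $x_\pm$ it equals $(\beta-1)h(t_\pm)-\Gamma(x_\pm)$. Choose $x_+$ if $\beta\ge1$, and $x_-$ otherwise. This proves the claim.

Let $\rr'=\rr_0+b_{s_0}$ if $s_0$ is satisfying, and $\rr'=\rr_0$ otherwise. By the claim, $\rr'$ and $\rr$ have the same optimal proximal value. Since $\rr'\le\rr$, a near-maximizer for $\rr'$ is also one for $\rr$. The objective for $\rr'$ and the constraint $x\in\cX$ are invariant under orthogonal maps that fix $y^\star$, $y$ and $x_{s_0}$. We may therefore restrict to a subspace of dimension at most four, where grid search takes polynomial time. By Lemma~\ref{lem:prox}, the family is in $\TT(W_h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

\begin{proof}
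Let $\cR\in\TT(D)$. We solve the $h$-proximal problem at $(y,\beta)$. Put $M=\lceil\sqrt d/\xi\rceil$. Rounding each coordinate toward zero maps any $x\in\cX$ to a point $\bar x\in\cX\cap M^{-1}\mathbb Z^d$ with $\norm{x-\bar x}\le\xi$. For each multiple $t$ of $\xi$ in $[0,2+3\xi]$, let
\[
 S_t=\{x\in M^{-1}\mathbb Z^d:\ \norm x\le1,\ \norm{x-\bar y}\le t\}.
\]
This set is nonempty, and $\log|S_t|\le d\log(2M+1)$.

The uniform law on $S_t$ has a polynomial-time score oracle. Indeed, a Gaussian weight factorizes over coordinates, and membership in $S_t$ depends only on the integers $M^2\sum_ix_i^2\le M^2$ and $M^2\sum_i(x_i-\bar y_i)^2\le4M^2$. Dynamic programming over the partial sums computes every coordinate marginal of the weighted law, and hence its mean. All weights are positive, so they can be stored as logarithms with polynomially many bits.

Run the $D$-aligner on each $U_{S_t}$ with accuracy $\xi$ and a strength $\beta'$, draw one sample from each run, and return the sample with the best proximal objective. By the hypotheses on $D$, every $1$-optimal law is supported on $S_t$, and has mean reward at least
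\[
 \max_{S_t}\rr-\bigl(1+\poly(\log|S_t|)\bigr)/\beta'.
\]
This is at least $\max_{S_t}\rr-\xi$ for a polynomially large $\beta'$.

Let $x^\star$ be a proximal maximizer, and consider $t$ with $t-\norm{x^\star-y}\in[2\xi,3\xi]$. Then $S_t$ contains the rounding of $x^\star$, and all its points are within $\norm{x^\star-y}+4\xi$ of $y$. So the sample from this run has expected proximal objective within $O((1+\beta)\xi+\omega_h(\xi))$ of the optimum. Markov's inequality and Lemma~\ref{lem:prox} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:sum}}\label{a:sum}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Exact cover asks, for $M\in\{0,1\}^{m\times n}$, whether $Mu=\mathbf1$ has a solution $u\in\{0,1\}^n$. It is NP-complete \cite{Karp}. Set
\[
 A=\begin{pmatrix}2M\\2I\end{pmatrix},\qquad b=\begin{pmatrix}2\cdot\mathbf1\\\mathbf1\end{pmatrix},
 \qquad\text{so that}\qquad\norm{Au-b}^2=4\norm{Mu-\mathbf1}^2+\norm{2u-\mathbf1}^2.
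\]
For $u\in\mathbb Z^n$, this equals $n$ if $u$ is a solution, and is at least $n+4$ otherwise.

Let $K=n\norm b^2$. Let $Y$ be uniform on $[K]^n$, and let $\widetilde Y=(Y',\sigma)$ be uniform on $[K]^n\times\{\pm1\}$. Put $B=(A\ \ b)$, and let $W$ be the minimum of $\EE\norm{AY-B\widetilde Y}^2$ over couplings of $Y$ and $\widetilde Y$.

For a no-instance, $\norm{A(Y-Y')-\sigma b}^2\ge n+4$ always, so $W\ge n+4$. For a yes-instance with solution $u$, set $Y=Y'+\sigma u$ if this point lies in $[K]^n$, and $Y=Y'$ otherwise. This transition is symmetric, so $Y$ is uniform. The cost is $n$ in the first event. It is $\norm b^2$ in the second, which has probability at most $n/K$. Hence $W\le n+1$.

It remains to turn $A$ and $B$ into scaled isometries. Take $\Lambda^2=\norm B_F^2+1$, and compute square matrices with $S^\top S=\Lambda^2I-A^\top A$ and $\widetilde S^\top\widetilde S=\Lambda^2I-B^\top B$. Let $R=\Lambda K\sqrt{n+1}$, and let $\mu_0,\mu_1$ be the laws of
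\[
 U_0=R^{-1}(AY,\ SY,\ 0),\qquad U_1=R^{-1}(B\widetilde Y,\ 0,\ \widetilde S\widetilde Y).
\]
These are rotated product laws on the unit ball, and
\[
 R^2\,\WW_2^2(\mu_0,\mu_1)=W+\EE\norm{SY}^2+\EE\norm{\widetilde S\widetilde Y}^2.
\]
The last two terms are explicit, so the lemma holds with $\eta=3/R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Dividing by $a$, we may assume $D=\KL+W_h$. Take $\mu_0,\mu_1,\vartheta,\eta$ from Lemma~\ref{lem:gadget}, in dimension $N$.

\emph{Two anchor points.} By nondegeneracy, we can find a reward in dimension $d\ge N+3$ and two points whose rewards differ by at least $8\gamma$, where $\gamma\le1/4$ is inverse polynomial. Take a third point of norm $1/2$ orthogonal to both. Its reward differs from that of one of them by at least $4\gamma$. Scale this pair by $1-\gamma$. We obtain $x_0,x_1$ with
\[
 \norm{x_0},\norm{x_1}\le1-\gamma,\qquad\rr(x_1)-\rr(x_0)\ge\gamma,\qquad\ell:=\norm{x_1-x_0}\in[\tfrac14,\tfrac32].
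\]

\emph{The base law.} Let $E$ be a linear isometry from $\RR^N$ into $(x_1-x_0)^\perp$. For a small inverse polynomial $\delta\le\gamma/4$, let $P_i$ be the law of $x_i+\delta EU_i$, where $U_i\sim\mu_i$. Set
\[
 P=(1-\delta^3)P_0+\delta^3P_1,\qquad\beta=12\gamma^{-1}\log(1/\delta).
\]
The scores of $P$ are computable in polynomial time. We take $\delta$ small enough that $\beta\delta\le1$. Rewards on $\supp P_1$ exceed those on $\supp P_0$ by at least $\gamma/2$, and $\beta\rr$ varies by at most $2\beta\delta$ on each support. So, writing $Q_1$ for $P^\beta$ conditioned on $\supp P_1$,
\begin{equation}\label{eq:cluster}
 P^\beta(\supp P_0)\le\delta^{-3}e^{-\beta\gamma/2}=\delta^3,\qquad\TV(Q_1,P_1)=O(\beta\delta).
\end{equation}
By orthogonality, the cost between points of the two clusters is
\[
 h\Bigl(\sqrt{\ell^2+\delta^2\norm{U_0-U_1}^2}\Bigr)=h(\ell)+\frac{h'(\ell)}{2\ell}\delta^2\norm{U_0-U_1}^2+O(\delta^4).
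\]
In particular, these costs lie in an interval of length $O(\delta^2)$, and
\begin{equation}\label{eq:taylor}
 W_h(P_1,P_0)=h(\ell)+\frac{h'(\ell)}{2\ell}\delta^2\,\WW_2^2(\mu_0,\mu_1)+O(\delta^4).
\end{equation}

\emph{The optimal value.} We claim that
\begin{equation}\label{eq:reveal}
 \log Z(P)-V_D(\beta,P)=W_h(P_1,P_0)+O(\beta\delta^3).
\end{equation}
By \eqref{eq:gibbs}, the left side is $\inf_Q\{\KL(Q\|P^\beta)+W_h(Q,P)\}$. Changing one marginal by $s$ in total variation changes an optimal transport cost by at most $s$ times the range of the relevant costs. So we may replace $W_h(Q,P)$ by $W_h(Q,P_0)$, with error $O(\delta^3)$.

For the upper bound, take $Q=P^\beta$. By \eqref{eq:cluster} and the same observation,
\[
 W_h(P^\beta,P_0)\le W_h(Q_1,P_0)+O(\delta^3)\le W_h(P_1,P_0)+O(\beta\delta^3).
\]

For the lower bound, linear programming duality gives a function $\psi$ on $\supp P_0$ such that
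\[
 \phi(x):=\min_{y\in\supp P_0}\{h(\norm{x-y})-\psi(y)\}\qquad\text{satisfies}\qquad P_1(\phi)+P_0(\psi)=W_h(P_1,P_0).
\]
Shift $\psi$ so that $P_1(\phi)=0$. The formula for $\phi$ shows that its oscillation is at most $h(2)$ on $\cX$, and is $O(\delta^2)$ on $\supp P_1$. The same bounds then hold for $|\phi|$. For every $Q$, weak duality gives $W_h(Q,P_0)\ge Q(\phi)+W_h(P_1,P_0)$. The Gibbs identity gives
\[
 \KL(Q\|P^\beta)+Q(\phi)\ge-\log P^\beta(e^{-\phi}).
\]
Finally, by \eqref{eq:cluster},
\[
 P^\beta(e^{-\phi})\le Q_1(e^{-\phi})+O(\delta^3)\le1-Q_1(\phi)+O(\delta^3)\le1+O(\beta\delta^3).
\]
These three inequalities prove \eqref{eq:reveal}.

\emph{Deciding exact cover.} Estimate $V_D(\beta,P)$ within $\delta^3$ by Lemma~\ref{lem:value}. Estimate $\log Z(P)$ within $\delta^3$ by sampling $P_0$ and $P_1$ separately. This takes polynomial time, because $e^{\beta\rr}$ varies by a factor of at most $e^2$ on each cluster.

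The coefficient $h'(\ell)/(2\ell)$ lies between two positive constants, and finite differences approximate it within $O(\delta)$. So \eqref{eq:taylor} and \eqref{eq:reveal} determine $\WW_2^2(\mu_0,\mu_1)$ within
\[
 O(\beta\delta)=O\bigl(\gamma^{-1}\delta\log(1/\delta)\bigr).
\]
A small inverse-polynomial $\delta$ makes this less than $\eta/3$. Comparing the estimate with $\vartheta+\eta/2$ decides exact cover in randomized polynomial time, so $\NP\subseteq\BPP$.
\end{proof}

\end{document}
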